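\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\lra}{\longrightarrow}
\newcommand{\ra}{\rightarrow}
\newcommand{\fa}{\forall}
\newcommand{\ex}{\exists}
\newcommand{\eps}{\varepsilon}
\newcommand{\dotfa}{\dot{\forall}}
\newcommand{\dotvee}{\mathbin{\dot{\vee}}}
\newcommand{\dotneg}{\dot{\neg}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\Null}{\mathit{Null}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{Skolem Symbols in Clausal Presentations\\ of Simple Type Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
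\maketitle

\section{Introduction}

In Polarized deduction modulo, a theory is given by equations between terms
and by rules that rewrite atomic propositions. When these rules are clausal,
a resolution prover can use them directly \cite{polar}. Dowek \cite{Dowek}
has shown that Simple Type Theory, in its formulation $HOL$, has a clausal
presentation $HOL^{\pm}$. The price is a new symbol $H_T$ for each sort $T$,
which picks a counterexample to a predicate over $T$.

This symbol is a function symbol: it never occurs without its argument, and
the variable $x$ cannot be abstracted in $H_T(x)$. A constant of functional
type would be more convenient. But Skolem constants, as used by Andrews
\cite{Andrews71}, prove instances of the axiom of choice, which is
independent of Simple Type Theory \cite{Andrews72}. Miller's remedy
\cite{Miller} is to make some arguments compulsory (see also
\cite{DowekSkolem}). These results concern one way of Skolemizing. They do
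not say whether another clausal system could manage with constants alone, or
with constants and a few function symbols.

This note determines exactly which function symbols are needed. New
constants are allowed freely, in any number and of any sorts, and
{\em Skolem symbol} means a new function symbol with at least one argument.
Let $\Sigma$ be a set of such symbols, whose argument and value sorts are
simple types.
\begin{itemize}
\item The theory $HOL$ has a clausal presentation with Skolem symbols in
$\Sigma$ if and only if, for every sort $T$, some symbol of $\Sigma$ has a
value sort of the form $V_1 \ra \dots \ra V_j \ra T$, with $j \geq 0$. Cut
elimination for the sequents of $HOL$ can then be kept
(Proposition~\ref{mainhol}).
\item When extensionality and descriptions are added, the condition becomes
that the value sorts have unbounded order (Proposition~\ref{mainext}).
\item If, in this second theory, the Skolem symbols must respect Leibniz
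equality, and all the sorts in $\Sigma$ contain $\iota$, the condition is
that both the value sorts and the argument sorts have unbounded order
(Proposition~\ref{maincong}).
\end{itemize}
Thus both theories need infinitely many Skolem symbols. The first two lower
bounds hold whatever equations, clausal rules, predicate symbols and
auxiliary sorts are used. They hold even if soundness and completeness are
required only of cut free proofs.

Merely counting the sorts does not give these bounds: some consistent
extensions of $HOL$ need no Skolem symbol, and others need exactly one
(Proposition~\ref{trichotomy}). What decides the matter, for every axiomatic
extension of $HOL$, is the provability of a weak choice principle, a typed
counterpart of Blass's axiom of small violations of choice \cite{Blass}.

\section{Clausal presentations}

The logic is classical and many-sorted, with non empty domains and no
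built-in equality. A polarized rewrite system $\cR$ consists of equations,
negative rules $P \lra_- A$ and positive rules $P \lra_+ A$, with $P$ atomic.
Proofs modulo $\cR$ are those of the sequent calculus of
\cite[Fig.~1]{Dowek}, where negative rules apply to atoms with the polarity
of a hypothesis and positive rules to atoms with the polarity of a
conclusion. Provability and cut free provability are closed under
substitution.

A proposition is {\em clausal} if it is $\bot$ or a disjunction of literals
under zero or more universal quantifiers. The system is {\em clausal} if its
rules have the forms $P \lra_- C$ and $P \lra_+ \neg C$ with $C$ clausal.
By a {\em model} of $\cR$ we mean a structure in which the equations hold
identically, $P \Rightarrow A$ is valid for each negative rule, and
$A \Rightarrow P$ is valid for each positive rule.

\begin{definition}[The systems $HOL$ and $HOL^{\pm}$]
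The sorts of the language $\cL$ are the simple types built from $\iota$ and
$o$. Its symbols are application, a predicate symbol $\eps$ on $o$, and
constants: the typed combinators $K$ and $S$, $\dotvee : o \ra o \ra o$,
$\dotneg : o \ra o$, $\dotfa_T : (T \ra o) \ra o$, $0 : \iota$,
$\Succ, \Pred : \iota \ra \iota$ and $\Null : \iota \ra o$. The equations
$\cE$ of both systems are
$$(K~x~y) = x \qquad (S~x~y~z) = (x~z~(y~z)) \qquad (\Pred~(\Succ~x)) = x.$$
The system $HOL$ has the following rules, in both polarities:
$$\eps(x \dotvee y) \lra \eps(x) \vee \eps(y) \qquad
\eps(\dotneg~x) \lra \neg \eps(x) \qquad
\eps(\dotfa_T~x) \lra \fa y~\eps(x~y)$$
$$\eps(\Null~(\Succ~x)) \lra \bot \qquad \eps(\Null~0) \lra \top.$$
The system $HOL^{\pm}$ has unary function symbols $H_T$ from $T \ra o$ to
$T$. Its negative rules are the first four above, and its positive rules are
$$\eps(x \dotvee y) \lra_+ \neg\neg\eps(x) \qquad
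\eps(x \dotvee y) \lra_+ \neg\neg\eps(y) \qquad
\eps(\dotneg~x) \lra_+ \neg\eps(x)$$
$$\eps(\Null~0) \lra_+ \neg\bot \qquad
\eps(\dotfa_T~x) \lra_+ \neg\neg\eps(x~H_T(x)).$$
\end{definition}

We use three results of \cite{Dowek}, its Propositions 4, 9 and 11.
\begin{description}
\item[(D1)] A sequent is provable from a set of axioms modulo $\cR$ if and
only if it is valid in all the models of $\cR$ that satisfy these axioms.
\item[(D2)] A sequent that rewrites to one with a cut free proof has a cut
free proof.
\item[(D3)] For sequents of $\cL$, provability and cut free provability, in
$HOL$ and in $HOL^{\pm}$, all coincide.
\end{description}

Oriented from left to right, the equations of $\cE$ are orthogonal, hence
confluent. Every sort contains a closed term. For a term $t$ of $\cL$, the
combinatory abstraction $\lambda x~t$ does not contain $x$ and satisfies
$((\lambda x~t)~u) =_{\cE} (u/x)t$. Consequently, every proposition $A$ of
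$\cL$ is equivalent in $HOL$ to an atom $\eps(\dot{A})$, where the term
$\dot{A}$ has the same free variables as $A$. Leibniz equality $t \doteq u$
is the proposition $\fa z~(\eps(z~t) \Rightarrow \eps(z~u))$. Provably in
$HOL$, it is a congruence for application and $\eps$.

From now on, $\cT$ is a set of closed propositions of $\cL$, and
``$\cT$ proves'' refers to provability from $\cT$ modulo $HOL$. The theory
$HOL$ itself is the case $\cT = \varnothing$.

\begin{definition}[Presentation]
Let $\cR$ be a clausal system in a language extending $\cL$, possibly with
new sorts. It is a {\em presentation} of $\cT$ if the sequents of $\cL$
provable modulo $\cR$ are exactly those that $\cT$ proves. It is a
{\em cut free presentation} of $\cT$ if the sequents of $\cL$ with a cut
free proof modulo $\cR$ are exactly those that $\cT$ proves.

The {\em Skolem symbols} of $\cR$ are the function symbols of its language
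that are not in $\cL$ and have at least one argument. A {\em Skolem
signature} is a set of such symbols whose argument and value sorts are simple
types.
\end{definition}

A cut free presentation is allowed to prove too much when cuts are used.
By (D3), $HOL^{\pm}$ is a presentation of $HOL$ in both senses.

\section{Indexed choice}

We want to express the existence of a presentation inside the language
$\cL$. The following proposition says that one can assign to each predicate
$k$ indexed families, one of which contains a counterexample to the predicate
if there is any.

\begin{definition}[Indexed choice]
Let $k \geq 1$ and let $\bar{U} = U_1, \ldots, U_m$ be a possibly empty list
of simple types. The proposition $AC_k(T;\bar{U})$ is
$$\ex d_1 \ldots \ex d_k~\fa x~\Big( \big(\fa \bar{u}~
\bigwedge_{i=1}^{k} \eps(x~(d_i~x~\bar{u}))\big)
\Rightarrow \fa y~\eps(x~y) \Big)$$
where $x$ has sort $T \ra o$ and the variables $\bar{u}$ have sorts
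$\bar{U}$. We write $AC(T)$ for the case $k = 1$, $m = 0$, which is the axiom
of choice at sort $T$.
\end{definition}

\begin{proposition}[Witnesses]\label{witnesses}
Let $\cR$ be a presentation or a cut free presentation of $\cT$, and $x$ a
variable of sort $T \ra o$. There are terms $t_1, \ldots, t_k$, with
$k \geq 1$, such that
$$\eps(x~t_1), \ldots, \eps(x~t_k) \vdash \eps(\dotfa_T~x)$$
has a proof modulo $\cR$, which is cut free in the second case.
\end{proposition}

\begin{proof}
The sequent $\fa y~\eps(x~y) \vdash \eps(\dotfa_T~x)$ is provable in $HOL$.

In the first case, it is therefore valid in the models of $\cR$. As $\cR$ is
clausal, these models are defined by universal axioms. Herbrand's theorem and
(D1) give the terms.

In the second case, take a cut free proof of this sequent modulo $\cR$. A
clausal rule of either polarity only creates universal quantifiers with the
polarity of a hypothesis. Hence the proof contains no rule with an
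eigenvariable. Going from the leaves to the root, delete the propositions
$\fa y~B$ that come from the hypothesis $\fa y~\eps(x~y)$ by contraction and
rewriting. The only rules that act on them are contraction, weakening and
$\fa$-left. In the premise of such a $\fa$-left rule, $\fa y~B$ is replaced
by a reduct of some $(t/y)B$, which is also a reduct of $\eps(x~t)$. By (D2)
we may put $\eps(x~t)$ in its place. We keep this hypothesis down to the
root, weakening the other premise at each binary rule. A last weakening
ensures $k \geq 1$. \qed
\end{proof}

\begin{proposition}[From presentations to choice]\label{necessary}
Let $\cR$ be a presentation or a cut free presentation of $\cT$. For each
simple type $T$, $\cT$ proves some $AC_k(T;\bar{U})$ in which each $U_j$ is
the value sort of a Skolem symbol of $\cR$.
\end{proposition}

\begin{proof}
Let $\Omega$ be $\fa p~(\eps(p) \Rightarrow \eps(p))$. Write
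$\Gamma \Vdash \Delta$ when $\Omega, \Gamma \vdash \Delta$ has a proof modulo
$\cR$, required to be cut free if $\cR$ is given as a cut free presentation.
On sequents of $\cL$, this relation is provability in $\cT$. It is closed
under substitution and under the rules other than cut. It is also closed
under cuts on atoms $\eps(t)$, which are simulated by $\Rightarrow$-left,
$\fa$-left and a contraction on $\Omega$, as in \cite{BBK}.

Take the terms of Proposition~\ref{witnesses} and a fresh variable $y$. A cut
with $\eps(\dotfa_T~x) \Vdash \eps(x~y)$ gives
$$\eps(x~t_1), \ldots, \eps(x~t_k) \Vdash \eps(x~y).$$
Let $s_1, \ldots, s_m$ be the maximal subterms of the $t_i$ that have a
Skolem symbol at the root. Each is one of the $t_i$ or an argument of an
application symbol, so its sort $U_j$ is a simple type. Write
$t_i = \theta r_i$, where $r_i$ is a term of $\cL$, and the substitution
$\theta$ maps fresh variables $\bar{u}$ to $\bar{s}$ and other fresh
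variables to constants that are not in $\cL$.

The term $e_i = \theta(\lambda x~\lambda \bar{u}~r_i)$ contains none of $x$,
$y$, $\bar{u}$. The sequent
$\eps(x~((\lambda x~\lambda \bar{u}~r_i)~x~\bar{u})) \vdash \eps(x~r_i)$ is
provable in $HOL$. Applying $\theta$, we get
$\eps(x~(e_i~x~\bar{s})) \Vdash \eps(x~t_i)$ and, by $k$ atomic cuts,
$$\eps(x~(e_1~x~\bar{s})), \ldots, \eps(x~(e_k~x~\bar{s}))
\Vdash \eps(x~y).$$
Now apply $\wedge$-left, $\fa$-left with the terms $\bar{s}$, $\fa$-right on
$y$, $\Rightarrow$-right, $\fa$-right on $x$, and $\ex$-right with the terms
$e_i$. This yields ${} \Vdash AC_k(T;\bar{U})$, a sequent of $\cL$. \qed
\end{proof}

The converse holds whatever the argument sorts are, and one symbol may serve
for infinitely many quantifiers.

\begin{proposition}[From choice to presentations]\label{sufficient}
Let $\Sigma$ be a Skolem signature. Assume that, for each $T$, $\cT$ proves
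some $AC_k(T;\bar{U})$ in which each $U_j$ is the value sort of a symbol
$f_j$ of $\Sigma$. Then $\cT$ has a presentation whose Skolem symbols are in
$\Sigma$.
\end{proposition}

\begin{proof}
For each $T$, take new constants $c_{T,j}$ and $d_{T,i}$, of the sorts that
make the following terms well formed:
$$s_j = f_j((c_{T,j}~x), \ldots) \qquad
t_i = (d_{T,i}~x~s_1 \ldots s_m).$$
The remaining arguments of $f_j$, if any, are closed terms of $\cL$. Let
$\cR$ be obtained from $HOL^{\pm}$ by removing the symbols $H_T$, replacing
the positive rule for $\dotfa_T$ by
\begin{equation}\label{rule}
\eps(\dotfa_T~x) \lra_+
\neg(\neg\eps(x~t_1) \vee \ldots \vee \neg\eps(x~t_k))
\end{equation}
and adding $\eps(\dot{A}) \lra_+ \neg\bot$ for each $A$ in $\cT$. This system
is clausal, and its models are models of $HOL$ and $\cT$. By (D1), it proves
all that $\cT$ proves.

Conversely, let $\cM$ be a model of $HOL$ and $\cT$. We build a model $\cN$
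of $\cR$ that validates the same sequents of $\cL$. Interpret the $c_{T,j}$
in $\cM$ arbitrarily and the $d_{T,i}$ by witnesses of $AC_k(T;\bar{U})$. For
each element $a$ of sort $T \ra o$, we can then choose a tuple $\bar{u}(a)$
such that, if $a$ is true of the $k$ elements $(d_{T,i}~a~\bar{u}(a))$, it is
true of everything.

The elements of $\cN$ are the classes modulo $\cE$ of the terms built by
application from the constants, old and new, and from a name for each element
of $\cM$. Constants and application are interpreted syntactically.
Evaluation is a surjective homomorphism $\val : \cN \ra \cM$, and we let
$\eps$ hold of $t$ when it holds of $\val(t)$. As there is no equality
predicate, a proposition of $\cL$ holds in $\cN$ under a valuation $\phi$ if
and only if it holds in $\cM$ under $\val \circ \phi$. Thus $\cN$ satisfies
the equations and all the rules except possibly (\ref{rule}).

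By confluence, the class of a term $(c_{T,j}~t)$ determines $T$, $j$ and the
class of $t$, and hence $\val(t)$. So we can interpret the Skolem symbols
without conflict as follows. When the first argument of the symbol $f_j$
chosen for $T$ is the class of $(c_{T,j}~t)$, its value is the name of
$u_j(\val(t))$. All other values are arbitrary. If $x$ is assigned an element
that evaluates to $a$, then $t_i$ evaluates to $(d_{T,i}~a~\bar{u}(a))$. Thus
(\ref{rule}) is satisfied too, and we conclude with (D1). \qed
\end{proof}

\section{The Skolem symbols of Simple Type Theory}

It remains to find which instances of indexed choice are provable. Say that a
sort {\em ends with} $T$ if it has the form $V_1 \ra \dots \ra V_j \ra T$
with $j \geq 0$. The next proposition is a variant, for several arguments and
for the equations $\cE$, of the description of $\beta$-retracts by Bruce and
Longo \cite{BruceLongo}.

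\begin{proposition}\label{retract}
Let $y$ be a variable of sort $T$, and $g, u_1, \ldots, u_m$ terms of $\cL$
such that $y$ does not occur in $g$ and $(g~u_1 \ldots u_m) =_{\cE} y$. Then
the sort of some $u_j$ ends with $T$.
\end{proposition}

\begin{proof}
A {\em chain} is a term $(a_1~(a_2 \ldots (a_p~y) \ldots))$, where $p \geq 0$
and each $a_i$ is $\Succ$ or $\Pred$. Reducts of chains are chains. By
confluence, the property of reducing to a chain is therefore invariant under
$=_{\cE}$. Define the {\em good} terms by induction on their sort.
\begin{itemize}
\item A term whose sort does not end with $T$ is good.
\item A term of sort $T$ is good if it does not reduce to a chain.
\item A term of sort $V \ra W$, where $W$ ends with $T$, is good if its
application to each good term is good.
\end{itemize}
Each sort falls under exactly one case. Goodness is invariant under $=_{\cE}$
and preserved by application.

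Let $a$ be a constant, or a variable other than $y$. We show that it is good.
We may assume that its sort is $V_1 \ra \dots \ra V_j \ra T$, and we consider
$(a~t_1 \ldots t_j)$ with all the $t_i$ good. If $a = K$ and $j \geq 2$, or
$a = S$ and $j \geq 3$, this term is convertible to one built from the $t_i$
by application, so it is good. Let $a$ be $\Succ$ or $\Pred$ and $j = 1$, so
that $T = \iota$, and assume that $(a~t_1)$ reduces to a chain. Either no
step takes place at the root, or $t_1$ reduces to some $(\Succ~t')$ where
$t'$ reduces to a chain. In both cases $t_1$ reduces to a chain, which is
excluded. In all the remaining cases, every reduct has the form
$(a~t'_1 \ldots t'_j)$ and is not a chain.

Hence $g$ is good. If no $u_j$ had a sort ending with $T$, the term
$(g~u_1 \ldots u_m)$ would be good. But $y$ is not good. \qed
\end{proof}

\begin{proposition}\label{holchoice}
The theory $HOL$ proves $AC_k(T;\bar{U})$ if and only if some $U_j$ ends with
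$T$.
\end{proposition}

\begin{proof}
If $U_j = V_1 \ra \dots \ra V_p \ra T$, take closed terms $\bar{e}$ of sorts
$\bar{V}$, and let each $d_i$ be $\lambda x~\lambda \bar{u}~(u_j~\bar{e})$.
Any $y$ is then reached with $u_j = \lambda \bar{v}~y$.

Conversely, by (D3), take a cut free proof of $\vdash AC_k(T;\bar{U})$. The
quantifier on $x$ can only be removed by $\fa$-right. By induction from the
root, and along each rewriting sequence, every atom in the proof is $\eps(t)$
where $t$ is convertible to some $(x~t')$, and $x$ is the variable bound by
this quantifier or one of its eigenvariables. Indeed, by confluence, such a
term is not convertible to one headed by $\dotvee$, $\dotneg$, a constant
$\dotfa_V$ or $\Null$, so no rule applies to the atom. The proof therefore
uses the equations only, and $AC_k(T;\bar{U})$ holds in every structure
satisfying $\cE$, however $\eps$ is interpreted.

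Consider the structure formed by the terms of $\cL$, open or closed, modulo
$\cE$. Choose distinct variables $x_0, x_1, \ldots$ of sort $T \ra o$ and
$y_0, y_1, \ldots$ of sort $T$. Let $\eps$ be false exactly on the classes of
the terms $(x_n~y_n)$. Let the terms $d_1, \ldots, d_k$ witness
$AC_k(T;\bar{U})$, and choose $n$ such that $y_n$ occurs in none of them. As
$\eps(x_n~y_n)$ is false, $\eps(x_n~(d_i~x_n~\bar{u}))$ is false for some $i$
and some terms $\bar{u}$. By confluence, $(d_i~x_n~\bar{u}) =_{\cE} y_n$. We
apply Proposition~\ref{retract} with $g = (d_i~x_n)$. \qed
\end{proof}

\begin{proposition}[Skolem signatures for $HOL$]\label{mainhol}
For a Skolem signature $\Sigma$, the following are equivalent:
\begin{enumerate}
\item $HOL$ has a presentation with Skolem symbols in $\Sigma$,
\item $HOL$ has a cut free presentation with Skolem symbols in $\Sigma$,
\item for each sort $T$, the value sort of some symbol of $\Sigma$ ends with
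$T$,
\item some system with Skolem symbols in $\Sigma$ is both a presentation and
a cut free presentation of $HOL$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each of {\em 1} and {\em 2} implies {\em 3} by Propositions~\ref{necessary}
and \ref{holchoice}, and {\em 4} implies both.

Assume {\em 3}. By Proposition~\ref{holchoice}, the construction of
Proposition~\ref{sufficient} applies with $k = m = 1$ at every sort. It gives
a presentation $\cR$ in which the rule (\ref{rule}) is
$\eps(\dotfa_T~x) \lra_+ \neg\neg\eps(x~t_1)$. Replace each term $H_T(t)$ by
$(t/x)t_1$, innermost first. This translation commutes with substitution,
preserves free variables and $=_{\cE}$, and maps the rules of $HOL^{\pm}$ to
those of $\cR$. Hence it maps cut free proofs to cut free proofs. It leaves
the sequents of $\cL$ unchanged, so (D3) gives {\em 4}. \qed
\end{proof}

No finite signature satisfies condition {\em 3}. As
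Proposition~\ref{necessary} allows new sorts, these cannot bring the number
of Skolem symbols down to a finite one either. On the other hand, condition
{\em 3} survives the removal of finitely many symbols: apply it to a sort
$\iota \ra \dots \ra \iota \ra T$ longer than their value sorts. So there is
no minimal signature.

The same argument shows what is lost if $H_T$ is made a constant in
$HOL^{\pm}$. The sequent $\vdash AC(T)$ of $\cL$ then has a proof, with a cut
on $\eps(\dotfa_T~x)$. It has no cut free proof, by the proof of
Proposition~\ref{holchoice}. Thus cut elimination for the sequents of $\cL$
fails, as well as conservativity.

\section{Extensionality and descriptions}

Proposition~\ref{holchoice} relies on the scarcity of functions in $HOL$. We
now turn to a theory in which sorts can be coded in one another.

\begin{definition}[The axioms $\cX$]
The set $\cX$ contains, at all sorts, the axioms
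$$\fa p \fa q~((\eps(p) \Leftrightarrow \eps(q)) \Rightarrow p \doteq q)
\qquad
\fa f \fa g~((\fa x~(f~x) \doteq (g~x)) \Rightarrow f \doteq g)$$
$$\fa r~((\fa x~\ex! y~\eps(r~x~y)) \Rightarrow
\ex f~\fa x~\eps(r~x~(f~x)))$$
where uniqueness refers to $\doteq$.
\end{definition}

\begin{definition}[Order]
Let $\ord(o) = -\infty$, $\ord(\iota) = 0$ and
$\ord(V \ra W) = \max(\ord(V) + 1, \ord(W))$. Let $P_0 = \iota$ and
$P_{n+1} = P_n \ra o$, so that $P_n$ has order $n$.
\end{definition}

We write $T \preceq U$ when $\cX$ proves that there is an injection of sort
$T \ra U$. By the third axiom, such an injection has a left inverse.

\begin{proposition}\label{embed}
For each $T$ there is an $n$ with $T \preceq P_n$. If $\ord(U) \geq n \geq 0$
then $P_n \preceq U$.
\end{proposition}

\begin{proof}
Singletons give $V \preceq V \ra o$ and constant functions give
$W \preceq V \ra W$. As $0$ and $(\Succ~0)$ are distinct, $o \preceq W$ for
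every $W$. Composing with an injection and a left inverse shows that
$V \ra W$ is monotonic in both $V$ and $W$. Graphs made of Kuratowski pairs
give $P_n \ra P_n \preceq P_{n+3}$. The first claim follows by induction on
$T$.

The second is proved by induction on $U$, the case $U = \iota$ being clear.
Let $U = V \ra W$. If $\ord(W) \geq n$ then $P_n \preceq W \preceq U$.
Otherwise $p = \ord(V)$ is a natural number with $p + 1 \geq n$, and
$P_n \preceq P_p \ra o \preceq V \ra W$. \qed
\end{proof}

For the lower bound we build a permutation model, a method that Andrews
\cite{Andrews72} applied to the independence of choice. Here choice must fail
anew at each order. We obtain this with a tower of generic families, each
made of subsets of the previous one. The idea of such a tower comes from
Monro's forcing construction \cite{Monro}.

\begin{definition}[The model $\cD$]
Fix a graph whose vertices form disjoint countable layers $A_0, A_1, \ldots$,
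with edges only between consecutive layers. We require that, for all disjoint
finite sets $X, Y \subseteq A_{i-1} \cup A_{i+1}$, infinitely many vertices
of $A_i$ are adjacent to all of $X$ and to none of $Y$
(here $A_{-1} = \varnothing$). Edges chosen independently at random have this
property almost surely. Let $G$ be the group of the automorphisms that
preserve each layer.

A finite set of vertices $Z$ {\em supports} an object on which $G$ acts if
each element of $G$ that fixes $Z$ pointwise fixes this object. Let $\cD_o$
be the set of the two truth values and
$\cD_\iota = \mathbb{N} \sqcup A_0$, with $G$ acting trivially on truth
values and numbers. Let $\cD_{V \ra W}$ be the set of the functions from
$\cD_V$ to $\cD_W$ that have a finite support, for the action
$(g a)(v) = g(a(g^{-1} v))$.

The functions $\Succ$ and $\Pred$ are the usual ones on $\mathbb{N}$ and the
identity on $A_0$, and $\Null$ holds of $0$ only. The other symbols have
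their standard meaning.
\end{definition}

All the constants have empty support, and an application is supported by the
union of supports of its two parts. So $\cD$ is a model of $HOL$. Singletons
have finite support, so $\doteq$ is identity. The function defined by a
functional relation has the same supports as this relation. So $\cD$
satisfies $\cX$.

By a back and forth argument, any layer preserving isomorphism between finite
induced subgraphs extends to an element of $G$. In particular, a vertex
outside a finite set $Z$ is moved by some element of $G$ that fixes $Z$
pointwise. Put $A_{\leq n} = \bigcup_{i \leq n} A_i$, which is empty for
negative $n$.

\begin{proposition}[Supports]\label{support}
If $Z$ supports an element $a$ of $\cD_T$, then so does
$Z \cap A_{\leq \ord(T)}$.
\end{proposition}

\begin{proof}
By induction on $T$. If $\ord(T) = -\infty$, the action on $\cD_T$ is
trivial. If $T = \iota$, then $a$ is a number or a vertex of $Z \cap A_0$.

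Let $T = V \ra W$ have order $n \geq 0$, let $Z' = Z \cap A_{\leq n}$, and
let $g$ fix $Z'$ pointwise. We must prove $a(g v) = g(a(v))$ for each $v$ in
$\cD_V$. By induction hypothesis, $v$ has a support
$X \subseteq A_{\leq n-1}$. Then $a(v)$ is supported by $Z \cup X$ and, by
induction hypothesis again, by $Z' \cup X$.

Consider the map that agrees with $g$ on $Z' \cup X$ and is the identity on
$Z \setminus Z'$. A vertex of $Z' \cup X$ can be adjacent to a vertex of
$Z \setminus Z'$ only if it lies in $A_n$. It is then in $Z'$ and is fixed by
$g$. So this map preserves edges and non edges, and it extends to some $h$ in
$G$. Now $h$ fixes $Z$ pointwise and agrees with $g$ on supports of $v$ and
of $a(v)$. Hence $a(g v) = a(h v) = h(a(v)) = g(a(v))$. \qed
\end{proof}

The layer $A_n$ is coded in the sort $P_n$ by
$$\kappa_0(b) = b \qquad
\kappa_{n+1}(b) = \{\kappa_n(a) \mid a \in A_n \mbox{ adjacent to } b\}.$$
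These maps commute with the action of $G$. They are injective, because two
vertices of $A_{n+1}$ have different neighbourhoods in $A_n$. Hence $Z$
supports $\kappa_n(b)$ if and only if $b \in Z$.

\begin{proposition}\label{failure}
If $\ord(T) = n \geq 0$ and each $U_j$ has order less than $n$, then
$AC_k(T;\bar{U})$ is false in $\cD$.
\end{proposition}

\begin{proof}
By Proposition~\ref{embed}, $\cD$ contains an injection $e$ of sort
$P_n \ra T$. Assume that $d_1, \ldots, d_k$ witness $AC_k(T;\bar{U})$, and
let $Z$ support them and $e$. Let $x$ be the predicate that is false exactly
on the elements $e(\kappa_n(b))$ with $b \in A_n \setminus Z$. It is
supported by $Z$ and is not true everywhere. So there are $i$, $\bar{u}$ and
$b \in A_n \setminus Z$ with $(d_i~x~\bar{u}) = e(\kappa_n(b))$. By
Proposition~\ref{support}, the tuple $\bar{u}$ has a support
$X \subseteq A_{\leq n-1}$. An element of $G$ that fixes $Z \cup X$ pointwise
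and moves $b$ fixes the left hand side and moves the right hand side, a
contradiction. \qed
\end{proof}

\begin{proposition}[Skolem signatures for $\cX$]\label{mainext}
The theory $\cX$ has a presentation with Skolem symbols in a Skolem signature
$\Sigma$ if and only if the value sorts of $\Sigma$ have unbounded order.

Moreover, if $\cT$ is true in $\cD$, every presentation or cut free
presentation of $\cT$ has Skolem symbols whose value sorts are simple types
of arbitrarily large order.
\end{proposition}

\begin{proof}
The lower bounds follow from Propositions~\ref{necessary} and \ref{failure},
with $T = P_n$ for each $n$. Conversely, if the orders are unbounded,
Proposition~\ref{embed} gives, for each $T$, a value sort $U$ with
$T \preceq U$. Then $\cX$ proves that there is a surjection from $U$ to $T$,
and hence proves $AC_1(T;U)$. We apply Proposition~\ref{sufficient}. \qed
\end{proof}

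For instance, symbols with values in the sorts $P_n$ suffice for $\cX$, but
not for $HOL$. For the subsets of $\cX$, such as extensionality without
descriptions, condition {\em 3} of Proposition~\ref{mainhol} is sufficient
and unbounded order is necessary. We do not determine the exact condition in
these intermediate cases. Above $\cX$, the number of Skolem symbols needed
can take only three values.

\begin{proposition}\label{trichotomy}
Let $\cT$ contain $\cX$. The least number of Skolem symbols in a presentation
of $\cT$ is zero, one or infinite. It is zero if and only if $\cT$ proves
every $AC(T)$. It is finite if and only if, for some fixed $U$, $\cT$ proves
every $AC_1(T;U)$. Each of the three values occurs for a consistent theory.
\end{proposition}

\begin{proof}
With an empty list $\bar{U}$, $AC_k(T;\bar{U})$ implies $AC(T)$ in $\cX$:
take the first $(d_i~x)$ that falsifies $x$, if there is one. Next, given
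finitely many sorts, embed them all in some $P_n$ and let
$U = \iota \ra P_n$. For any $k$ and any list $\bar{U}$ of these sorts, a
function of sort $U$ codes an index $i \leq k$ and a tuple $\bar{u}$ by its
values at the numerals $0, \ldots, m$. So $AC_k(T;\bar{U})$ implies
$AC_1(T;U)$ in $\cX$. With Propositions~\ref{necessary} and \ref{sufficient},
this proves all the claims but the last.

The number is infinite for $\cX$, and zero for $\cX$ with choice. For the
remaining value, build a model as we built $\cD$, but from the single layer
$A_0$ and all its permutations. This is the basic Fraenkel model. Let $\cT$
be its theory. Then $AC(\iota)$ fails, by the argument of
Proposition~\ref{failure} with $n = 0$.

We check $AC_1(T;\iota \ra \iota)$ by the usual argument for small violations
of choice \cite{Blass}. For each length, fix one injective finite sequence of
vertices, and a well-ordering of the elements of sort $T$ that it supports.
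Transport this ordering by the group to the other injective sequences of the
same length. This is unambiguous, as the stabilizer of a sequence fixes the
elements it supports. An element $u$ of sort $\iota \ra \iota$ codes the
longest initial segment of $u(0), u(1), \ldots$ made of distinct vertices.
This segment is finite, and every injective finite sequence is coded. Let
$(d~x~u)$ be the least counterexample to $x$ supported by this segment, or
the value of a fixed closed term if there is none. The function $d$ has empty
support and is the required witness. \qed
\end{proof}

\section{Skolem symbols that respect equality}

The argument sorts have played no role so far, because a Skolem symbol may
distinguish two Leibniz equal arguments. This changes if it is forbidden to
do so, as it would be in a prover that identifies $\doteq$ with its built-in
equality.

\begin{definition}[Congruent presentation]
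A presentation with Skolem symbols in a Skolem signature is {\em congruent}
if, for each of its Skolem symbols $f$, it proves
$x_1 \doteq y_1, \ldots, x_r \doteq y_r \vdash f(\bar{x}) \doteq f(\bar{y})$.
\end{definition}

\begin{proposition}\label{arguments}
If $\cT$ is true in $\cD$, the argument sorts of the Skolem symbols of a
congruent presentation of $\cT$ have unbounded order.
\end{proposition}

\begin{proof}
Let $\cR$ be such a presentation, and assume that these orders are at most
$n$, with $n \geq 0$. Let $T = P_n$ and take $t_1, \ldots, t_k$ as in
Proposition~\ref{witnesses}. Let $V_1, \ldots, V_r$ be the argument sorts of
the Skolem symbols in these terms. Let $\Phi$ be the closed proposition of
$\cL$ stating that there is a non empty family $\cF$ of non empty sets of
elements of sort $T \ra o$ such that
\begin{itemize}
\item[(a)] the intersection of two members of $\cF$ includes a member of
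$\cF$,
\item[(b)] for each $j$, every function of sort $(T \ra o) \ra V_j$ is
constant, up to $\doteq$, on some member of $\cF$,
\item[(c)] for every $e$ of sort $(T \ra o) \ra T$, all the elements $x$ of
some member of $\cF$ satisfy $\eps(x~(e~x)) \wedge \neg\eps(\dotfa_T~x)$.
\end{itemize}

We first show that $\Phi$ is true in $\cD$. For $b \in A_{n+1}$, let $x_b$ be
the complement of $\kappa_{n+1}(b)$ in $\cD_T$. For a finite set of vertices
$Z$, let $B_Z$ be the set of the vertices of $A_{n+1} \setminus Z$ with no
neighbour in $Z$. Let $\cF$ consist of the sets $\{x_b \mid b \in B_Z\}$.
Each of them is non empty and supported by $Z$. The family has empty support
and satisfies (a).

Let $e$ be a function, supported by $Z$, from $T \ra o$ to a sort of order at
most $n$. Then $e(x_b)$ is supported by $Z \cup \{b\}$ and hence, by
Proposition~\ref{support}, by $Z$. The pointwise stabilizer of $Z$ is
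transitive on $B_Z$, so $e(x_b)$ does not depend on $b \in B_Z$. This is (b).
If $e$ has its values in $T$ and $x_b$ were false of $e(x_b)$, then $e(x_b)$
would be $\kappa_n(a)$ for a neighbour $a$ of $b$. As $Z$ supports it, $a$
would be in $Z$, which is impossible for $b \in B_Z$. Since $x_b$ is not true
everywhere, we have (c).

Now take a model of $\cR$. It satisfies all the theorems of $HOL$. Assume
that it satisfies $\Phi$, with a family $\cF$, and fix values for the
variables other than $x$. We claim that, for each subterm $t$ of the $t_i$,
there is an element $e$ of the model such that $t \doteq (e~x)$ holds for all
$x$ in some member of $\cF$. For variables and constants, use the identity or
a constant function. For an application, use $S$ and (a). For a term
$f(\bar{s})$, the induction hypothesis, (b) and (a) give a member of $\cF$ on
which the terms $\bar{s}$ are Leibniz equal to fixed elements $\bar{v}$. By
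congruence, $f(\bar{s}) \doteq f(\bar{v})$ there, and we use a constant
function.

By the claim, (c) and (a), some $x$ satisfies all the $\eps(x~t_i)$ but not
$\eps(\dotfa_T~x)$. This contradicts the choice of the $t_i$. By (D1),
$\neg\Phi$ is provable modulo $\cR$. So $\cT$ proves it, although $\cT$ and
$\Phi$ are both true in $\cD$. \qed
\end{proof}

Large arguments and large values need not belong to the same symbols. In a
countable model, all the information can pass through the sort $\iota$.

\begin{proposition}[Congruent Skolem signatures for $\cX$]\label{maincong}
Let $\Sigma$ be a Skolem signature whose argument and value sorts all contain
$\iota$. The following are equivalent:
\begin{enumerate}
\item $\cX$ has a congruent presentation with Skolem symbols in $\Sigma$,
\item the value sorts of $\Sigma$ have unbounded order, and so have its
argument sorts.
\end{enumerate}
\end{proposition}

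\begin{proof}
Propositions~\ref{mainext} and \ref{arguments} show that {\em 1} implies
{\em 2}.

Assume {\em 2}. Using Proposition~\ref{embed}, choose for each $T$ a symbol
$f_T$ with an argument sort $V$ such that $T \ra o \preceq V$, and a symbol
$g_T$ with a value sort $U$ such that $T \preceq U$. There are infinitely
many candidates each time, so all these symbols can be taken distinct. We
treat them as unary, filling their other places with closed terms. Let $W$ be
the value sort of $f_T$ and $W'$ the argument sort of $g_T$. With new
constants $c_T : (T \ra o) \ra V$, $c'_T : W \ra W'$ and $d_T : U \ra T$, put
$$t_1 = (d_T~g_T((c'_T~f_T((c_T~x))))).$$
Define $\cR$ as in Proposition~\ref{sufficient}, with $k = 1$ and this term
in the rule (\ref{rule}). Leibniz equality is equivalent to an atom
$\eps(q~x~y)$, for a closed term $q$ depending on the sort. For each Skolem
symbol $f$ used, add the clausal rule
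$$\eps(q~f(\bar{x})~f(\bar{y})) \lra_+
\neg(\neg\eps(q~x_1~y_1) \vee \ldots \vee \neg\eps(q~x_r~y_r)).$$
This system proves the congruence sequents and all that $\cX$ proves.

Conversely, a sequent of $\cL$ that $\cX$ does not prove fails in a countable
model of $HOL$ and $\cX$. After taking a quotient, $\doteq$ is identity in
this model. The sort $\iota$ is infinite, and it embeds in $W$ and in $W'$ by
Proposition~\ref{embed}. So we can interpret $c_T$ by an injection, $d_T$ by
a surjection, and $c'_T$ by a function with an infinite image. As the domain
of sort $V$ is countable, we can interpret $f_T$ by an injection into a set
on which $c'_T$ is injective. This injection need not be an element of the
model. The map $x \mapsto (c'_T~f_T((c_T~x)))$ is then injective. Hence we
can interpret $g_T$ so that $t_1$ is a counterexample to $x$ whenever there
is one. The congruence rules hold because $\doteq$ is identity. We have a
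model of $\cR$ in which the sequent fails, and we conclude with (D1). \qed
\end{proof}

\end{document}
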